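# Calibrating Generative Models to Rare Events from Few Reward-Tilted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration seeks the distribution closest to a base generative model that satisfies $d$ expectation constraints. Current fine-tuning methods lose accuracy when the constraints involve rare events. We study this regime for bounded statistics, assuming a known bound $K$ on the Kullback-Leibler (KL) cost of calibration and the ability to sample from the base model tilted by a chosen reward. We give an algorithm that finds a single exponential tilt with relative calibration error $\varepsilon$ in every linear combination of the constraints, up to an additive slack $\xi$. It uses $\widetilde O(d/\varepsilon^2)$ samples, with only polylogarithmic dependence on $K$ and $1/\xi$. Events with target probability $\mu$ are therefore calibrated at a cost polylogarithmic in $1/\mu$. For $\xi\le\varepsilon/(2d)$, the factor $d/\varepsilon^2$ is necessary. Our rewards include an uncertainty bonus, and we show that with linear rewards alone, a single three-valued statistic with target $\mu$ can require nearly $1/\mu$ samples. Finally, we obtain a calibrated sampler even when every reward fine-tuning has a KL error that is inverse polynomial in $d$, $1/\varepsilon$ and $\log((K+1)/\xi)$.

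## 1 Introduction

Many requirements on a generative model concern outputs that it seldom produces. A protein ensemble model should give the right weight to a sparsely populated state, and a simulator should reproduce the rates of uncommon failures. Additive error says little in these cases: a model that never produces an event with target probability $10^{-6}$ is off by only $10^{-6}$.

Smith, Diamant and Trippe (2026) pose calibration as a KL projection onto moment constraints and propose two fine-tuning methods, CGM-relax and CGM-reward. In their simulations, both methods remove about half of the error for an event of probability $10^{-3}$ and deteriorate for rarer events. CGM-reward, which estimates its reward from base-model samples, also becomes infeasible beyond about thirty constraints. They leave the rare-event regime open.

Two difficulties are combined in this regime. One must fine-tune a model to a given reward, and one must determine the right reward and realize it at the scale of the rarest event. We show that the second task reduces to the first, at an overhead that is polylogarithmic in the rarity.

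**Problem statement.** Let $p_0$ be the base model, $h(x)\in\mathbb R^d$ a statistic, and $h^*$ its target. Write $g=h-h^*$. We make two assumptions throughout:

- $\|g(x)\|\le1$ for all $x$, which holds for bounded statistics after rescaling.
- $K^*:=\inf\{D_{\rm KL}(q\|p_0):\mathbb E_q[g]=0\}$ is at most a known number $K$.

We do not require an interior target or a nondegenerate covariance.

A *tilted sample* with reward $r$ is an independent draw from $p^r\propto p_0e^{r}$. This is the distribution that KL-regularized reward fine-tuning aims to produce. Rewards are bounded functions of $h(x)$ and may be chosen adaptively. For the linear reward $r=\alpha^\top g$ we write $p_\alpha$ and $\mathbb E_\alpha$.

We call a distribution $p$ **$(\varepsilon,\xi)$-calibrated** if
$$
\big|\mathbb E_p[v^\top g]\big|\le\varepsilon\,\mathbb E_p|v^\top g|+\xi\|v\|\qquad\text{for all }v\in\mathbb R^d. \tag{1}
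$$
Each combination of constraints is measured on its own scale, however small, down to the slack $\xi$. Our goal is to find $\alpha$ for which $p_\alpha$ satisfies (1), at a cost that allows $\xi$ to be exponentially small.

**Related work.** Singh and Vishnoi (2014) compute maximum entropy distributions from approximate counting. Their error on the marginals is additive and is tied to the accuracy of the counts. Stochastic convex optimization of the dual likewise gives additive error $\xi$ at a cost polynomial in $1/\xi$ (Foster et al., 2019). When implemented with samples, both approaches pay polynomially in $1/\mu$ for a target of size $\mu$.

Logarithmic dependence on the accuracy is known with an exact counting oracle (Straszak and Vishnoi, 2019). Multiplicative guarantees are known for spanning trees, which can be counted exactly (Asadpour et al., 2010). To our knowledge, ours is the first general relative-error guarantee from sampling access whose cost is polynomial in $d$ and $\log(1/\mu)$. Appendix A discusses further work and the origins of our techniques.

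## 2 Calibrating Rare Events with Anchors and a Bonus

We first record what (1) provides.

**Proposition 2.1.** *Let $p_\alpha$ be $(\varepsilon,\xi)$-calibrated, with $\varepsilon<1$.*

*(i) Every nonnegative statistic $S=c+v^\top g$, whose target is $c$, satisfies $|\mathbb E_\alpha S-c|\le(2\varepsilon c+\xi\|v\|)/(1-\varepsilon)$.*

*(ii) There is a function $w$ with $|w-1|\le\varepsilon$ everywhere and $\|\mathbb E_\alpha[wg]\|\le\xi$. After normalization, $wp_\alpha$ is the exact maximum entropy solution for the base model $wp_0$ and a target within $\xi/(1-\varepsilon)$ of $h^*$.*

Part (ii) is pointwise, so it also controls the distribution of samples inside a rare event.

### 2.1 The Anchored Loss

Let $m_\beta=e^{\beta^\top g}$ and $Z(\beta)=\mathbb E_0[m_\beta]$. The dual of the maximum entropy problem minimizes $Z$. We work on the ball $B$ of radius $R=2(K+1)/\xi$ centered at the origin.

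An event of probability $\mu$ may affect $Z$ only at relative order $\mu$, far below the sampling noise from common events. Minimizing $Z$ to that precision is too expensive. We instead modify the objective so that what has been learned about common events is held fixed.

Define $\rho(\alpha,\beta)=\mathbb E_0|m_\alpha-m_\beta|$. Stage $k=1,\dots,J$ approximately minimizes the *anchored loss*
$$
G_k(\beta)=Z(\beta)+\lambda\sum_{j<k}\rho(\beta,a_j),\qquad\lambda=\varepsilon/J, \tag{2}
$$
where the anchors $a_j$ are the outputs of the earlier stages.

Although $\rho$ need not be convex, $G_k$ is. Its integrand is a convex increasing function of $m_\beta(x)$, which is convex in $\beta$. A subgradient of that function at $m_\alpha(x)$ is
$$
w_\alpha(x)=1+\lambda\sum_{j<k}\operatorname{sign}\big((\alpha-a_j)^\top g(x)\big)\in[1-\varepsilon,1+\varepsilon]. \tag{3}
$$
This weight can be computed from $h(x)$ alone.

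### 2.2 The Bonus Reward

Within a stage we maintain a log-concave belief $\pi_t$ about the minimizer, with mean $\alpha_t$ and covariance $C_t$. Writing $\|u\|_C=(u^\top Cu)^{1/2}$, we sample with the reward
$$
r_t(x)=\alpha_t^\top g(x)+\log\sigma_t(x),\qquad\sigma_t(x)=f+\|g(x)\|_{C_t}. \tag{4}
$$
Here $\|g(x)\|_{C_t}$ is the standard deviation of the linear reward of $x$ under the belief. The bonus thus directs samples to outputs whose reward is still uncertain. The floor $f$ is halved at each stage, which brings progressively rarer events into view.

**Algorithm 1: Anchored calibration**

**Input:** $h,h^*,K,\varepsilon,\xi,\gamma$. The parameters $J,T,M,\nu,\eta$ are given in (5).

For $k=1,\dots,J$:

1. ▷ *Reset the belief.* Set $f\leftarrow2^{-k}/\nu$ and $\pi_1\leftarrow\mathrm{Uniform}(B)$.
2. For $t=1,\dots,T$:
   - ▷ *Fine-tune and sample.* Draw $x_1,\dots,x_M$ with the reward (4). Set $u_i\leftarrow g(x_i)/\sigma_t(x_i)$.
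   - ▷ *Update the belief.* Set $\pi_{t+1}\propto\pi_te^{-\eta\ell_t}$, where
   $$\ell_t(\beta)=\frac1M\sum_{i=1}^M\Big[w_{\alpha_t}(x_i)\,(\beta-\alpha_t)^\top u_i+\nu\,\big|(\beta-\alpha_t)^\top u_i\big|\Big].$$
   - ▷ *Screen the iterate.* Keep $\alpha_t$ if $\frac1M\sum_if/\sigma_t(x_i)\ge\frac12$.
3. ▷ *Place an anchor.* Let $a_k$ be the average of the kept iterates, or $0$ if there are none.

**Return** $\widehat\alpha=a_J$.

### 2.3 Sample Complexity

Fix $\varepsilon\in(0,1/10]$, $\xi\in(0,1]$ and $\gamma\in(0,1/4)$, and put
$$
L=\log\frac{K+1}{\varepsilon\xi},\qquad\Lambda=\log\frac{dL}{\varepsilon\gamma}.
$$

> **Theorem 2.2.** Suppose $\|g\|\le1$ and $K^*\le K$. Algorithm 1 uses
> $$N=O\big(d\,\varepsilon^{-2}L^4\Lambda\big)$$
> tilted samples. With probability at least $1-\gamma$:
>
> (a) $p_{\widehat\alpha}$ is $(\varepsilon,\xi)$-calibrated;
>
> (b) $D_{\rm KL}(p_{\widehat\alpha}\|p_0)\le K^*+3\varepsilon(K^*+1)$;
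>
> (c) if the maximum entropy solution is $p_{\alpha^*}$ with $\|\alpha^*\|\le R$, then $D_{\rm KL}(p_{\alpha^*}\|p_{\widehat\alpha})\le6\varepsilon^2$.

Appendix B gives the proof and shows that the work outside the sampler can be done in polynomially many arithmetic operations. The algorithm itself never evaluates a likelihood.

**Calibrating many rare events.** Consider $d$ events, overlapping in any way, with target probabilities at least $\mu$. Scale their indicators by $d^{-1/2}$ and take $\xi=\varepsilon\mu/\sqrt d$. By Proposition 2.1, every event has probability within a factor $1\pm4\varepsilon$ of its target. At constant confidence, the number of samples is
$$
\frac d{\varepsilon^2}\,\operatorname{polylog}\frac{d(K+1)}{\varepsilon\mu}.
$$
The probabilities of the events under the base model enter only through $\log(K+1)$.

## 3 Lower Bounds: Determining Which Samples Are Needed

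We next examine two features of Theorem 2.2: the factor $d/\varepsilon^2$ and the nonlinear reward. Both results allow adaptive, randomized algorithms with a fixed sample budget. Appendix C contains the proofs.

**Dependence on the number of constraints.** The theorem is optimal up to logarithmic factors.

**Proposition 3.1.** *Let $\varepsilon\le1/10$ and $\xi\le\varepsilon/(2d)$. Suppose that on every instance with $K^*\le1$, an algorithm returns $\alpha$ such that $p_\alpha$ is $(\varepsilon,\xi)$-calibrated with probability at least $2/3$. Then it needs at least $d/(90\varepsilon^2)$ tilted samples, whatever rewards it uses.*

**Sampling without the bonus.** Over all distributions, the minimizers of both CGM losses have the form $p_\alpha$ (Smith et al., 2026, Section 2.4). It is natural to try to calibrate by repeatedly sampling from this family and adjusting $\alpha$. In the worst case, every such scheme pays for the rarity almost in full.

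**Proposition 3.2.** *Let $\mu\le10^{-3}$ and $\varepsilon\le1/20$. There are two base models, with a common three-valued statistic $h\in[0,1]$, target $h^*=\mu$ and $K^*\le1$, for which the following holds. Suppose an algorithm uses only linear rewards and, on each model, returns $\alpha$ with $|\mathbb E_\alpha h-\mu|\le\varepsilon\mu$ with probability at least $2/3$. Then its number of samples is at least*
$$
\frac1{2000\,\varepsilon^2\mu\log(2/\mu)}.
$$

Algorithm 1 solves the same instances with $\varepsilon^{-2}\operatorname{polylog}(1/(\varepsilon\mu))$ samples. The answer is a linear reward, but finding it efficiently can require nonlinear ones.

## 4 Calibrating with Inexact Fine-tuning

A fine-tuning routine returns only an approximation $\widetilde q$ to $p^r$. Call the routine *$\iota$-accurate* if $D_{\rm KL}(\widetilde q\|p^r)\le\iota$ for every reward we request. Equivalently, the reward loss $D_{\rm KL}(\widetilde q\|p_0)-\mathbb E_{\widetilde q}[r]$ is within $\iota$ of its minimum over all distributions.

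Knowing $\widehat\alpha$ is then insufficient, because an $\iota$-accurate fit to $p_{\widehat\alpha}$ may omit any event much rarer than $\iota$. We therefore train the final model to overproduce the rare events, and discard the surplus at sampling time.

**Algorithm 2: Oversample and thin**

**Input:** $\widehat\alpha$ from Algorithm 1. The batch size $M'$ is given in Appendix D.

1. ▷ *Initialize.* Set $A\leftarrow\xi^2I$. Throughout, $\sigma=1+\|g\|_{A^{-1}}$ and $u=g/\sigma$.
2. ▷ *Learn the bonus.* Draw $M'$ samples with reward $\widehat\alpha^\top g+\log\sigma$. If some sample $x$ has $\sigma(x)\ge2$, take the first one, set $A\leftarrow A+u(x)u(x)^\top$, and repeat this step.
3. ▷ *Fine-tune the final model.* Obtain $\widetilde q$ for the reward $\widehat\alpha^\top g+\log\sigma$.
4. ▷ *Generate.* Draw $x\sim\widetilde q$ and accept it with probability $1/\sigma(x)$.

> **Theorem 4.1.** Under the assumptions of Theorem 2.2, run Algorithms 1 and 2 with an $\iota$-accurate routine, where
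> $$\iota\le c\,(\varepsilon\gamma)^2/(dL\Lambda)^4$$
> for a universal constant $c>0$. Step 2 of Algorithm 2 uses $O(d\Lambda(L+\Lambda))$ samples. With probability at least $1-3\gamma$, step 4 has acceptance rate at least $1/5$, and the law $\widetilde p$ of an accepted sample is $(3\varepsilon,2\xi)$-calibrated and satisfies
> $$D_{\rm KL}(\widetilde p\|p_0)\le K^*+10\varepsilon(K+1).$$

For targets of size $\mu$, the required accuracy depends on $\mu$ only through $\log(1/\mu)$. The fine-tuning error may thus be exponentially larger than the probabilities being calibrated. Appendix D gives the proof.

## 5 Conclusion

For bounded statistics with a known bound on the KL cost, relative-error calibration reduces to reward fine-tuning of inverse polynomial accuracy. The reduction uses a nearly optimal number of samples, and rarity enters only through logarithms.

The result is a reduction, and we do not show that any particular optimizer is $\iota$-accurate. Fine-tuning toward a rare event can itself be hard. Our constants are large, the linear rewards can be as large as $R$, and Algorithm 1 changes its reward after every batch. We have not tested it empirically. It remains open to reduce the number of distinct rewards and to find the optimal dependence on $\log(1/\xi)$.

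## Appendix Contents

- A: Further Related Work
- B: Analysis of Anchored Calibration
- C: Proofs of the Lower Bounds
- D: Analysis of Inexact Fine-tuning

## A Further Related Work

**Rare constraints in generative models.** Khalifa et al. (2021) fine-tune language models toward the maximum entropy solution. Ferreira et al. (2026) use a curriculum to fine-tune toward a rarely satisfied pointwise constraint, with theory for the idealized intermediate targets. Such methods address the fine-tuning step that we take as given.

**Relative-error estimation.** The bonus is a form of umbrella sampling (Torrie and Valleau, 1977). Lee et al. (2026) prove relative-error bounds for estimating an expectation by umbrella sampling. Their cost is exponential in the dimension of the collective variable, but it includes mixing time, so the two results are not directly comparable. Harris and Kolmogorov (2020) observe that the mass of a value is hard to estimate when no linear tilt makes that value likely. Proposition 3.2 applies this mechanism to calibration.

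**Techniques.** Adding penalties centered at earlier outputs is the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). We use $\rho$ in place of their squared Euclidean distance, and obtain an approximate form of the point in Ekeland's (1974) principle. The belief update is continuous exponential weights (Hazan et al., 2007), and its covariance norm appears in the entropic barrier (Bubeck and Eldan, 2015). Sampling in proportion to an ellipsoidal norm follows Lewis-weight and online row sampling (Cohen and Peng, 2015; Cohen et al., 2016). The determinant argument in Appendix D is standard in that literature.

## B Analysis of Anchored Calibration

In this section, we show that each stage minimizes its anchored loss to twice the precision of the previous one, using the same number of samples. We then deduce Theorem 2.2 and prove Proposition 2.1. The parameters are
$$
\begin{gathered}
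J=\lceil2\log_2(6R/\varepsilon)\rceil,\quad\delta_k=2^{-k},\quad c_0=2^{-15},\quad\nu=c_0\lambda,\quad\eta=\nu/4000,\\
\varphi=\frac{c_0\delta_J}{4R},\qquad T=\Big\lceil\frac{d\log(1/\varphi)}{c_0\eta\nu}\Big\rceil,\qquad M=\Big\lceil8\log\frac{4JT}\gamma\Big\rceil.
\end{gathered} \tag{5}
$$
Thus $J=O(L)$, $T=O(dL^3/\varepsilon^2)$ and $M=O(\Lambda)$, which gives the stated bound on $N=JTM$.

Let $Z_*=\min_BZ$. We say that stage $k$ *succeeds* if $G_k(a_k)\le\min_BG_k+\delta_kZ_*$.

**Proposition B.1.** *Conditionally on any history in which all earlier stages succeed, stage $k$ succeeds with probability at least $1-\gamma/J$.*

In the next two subsections we fix such a history. We write $G=G_k$ and $\delta=\delta_k$, and let $b$ minimize $G$ on $B$. We measure suboptimality by $\Delta(\alpha)=\log(G(\alpha)/G(b))\ge0$, and write $y_-=\max(-y,0)$.

### B.1 Geometry of the Anchored Loss

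We begin by showing that the anchors make $G$ grow linearly in $\rho$, up to an error of order $\delta Z_*$.

**Lemma B.2.** *We have $G(b)\le2Z_*$. For all $\alpha\in B$, $Z(\alpha)\le G(\alpha)\le2Z(\alpha)$ and*
$$
\lambda\rho(\alpha,b)\le G(\alpha)-G(b)+4\delta Z_*. \tag{6}
$$

*Proof.* For $j<k$,
$$\min_BG_{j+1}\le G_{j+1}(a_j)=G_j(a_j)\le\min_BG_j+\delta_jZ_*.$$
Since $\min_BG_1=Z_*$, this gives $G(b)\le2Z_*$ and $Z(a_j)\le G_j(a_j)\le2Z_*$. Hence $\rho(\alpha,a_j)\le3Z(\alpha)$, and $G(\alpha)\le(1+3\varepsilon)Z(\alpha)$.

For $k=1$, inequality (6) follows from $\rho(\alpha,b)\le Z(\alpha)+Z_*$ and $\delta=1/2$. For $k\ge2$, let $a=a_{k-1}$. Stage $k-1$ succeeded and $G_{k-1}(a)=G(a)\ge G(b)$. Therefore every $\beta\in B$ satisfies
$$G(\beta)=G_{k-1}(\beta)+\lambda\rho(\beta,a)\ge G(b)-2\delta Z_*+\lambda\rho(\beta,a).$$
Add the cases $\beta=\alpha$ and $\beta=b$, and use the triangle inequality. ∎

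Next we show that at a suboptimal point, the signal pointing toward $b$ outweighs a fixed fraction of its mean absolute size.

**Lemma B.3.** *For $\alpha\in B$, let $Y=(\alpha-b)^\top g$ and $D(\alpha)=\mathbb E_\alpha[w_\alpha Y-2\nu|Y|]$. Then*
$$D(\alpha)\ge\Delta(\alpha)/8-8c_0\delta.$$

*Proof.* We have $m_\alpha-m_b=m_\alpha(1-e^{-Y})$. The subgradient inequality for (3) gives
$$
G(\alpha)-G(b)-2\nu\rho(\alpha,b)\le\mathbb E_0\Big[m_\alpha\big(w_\alpha(1-e^{-Y})-2\nu|1-e^{-Y}|\big)\Big]\le Z(\alpha)D(\alpha).
$$
The last step holds because $z\mapsto w_\alpha z-2\nu|z|$ is increasing and $1-e^{-Y}\le Y$.

By (6), the left side is at least $\frac12(G(\alpha)-G(b))-8c_0\delta Z_*$. Since $Z_*\le Z(\alpha)\le G(\alpha)$,
$$D(\alpha)\ge\tfrac12\big(1-e^{-\Delta(\alpha)}\big)-8c_0\delta.$$
This proves the claim when $\Delta\le3$, because then $1-e^{-\Delta}\ge\Delta/4$.

If $\Delta>3$, Lemma B.2 gives $\mathbb E_\alpha e^{-Y}=Z(b)/Z(\alpha)\le2e^{-\Delta}$. Hence $\mathbb E_\alpha Y_-\le1$, and $\mathbb E_\alpha Y\ge\Delta-1$ by Jensen's inequality. Therefore
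$$D(\alpha)\ge\mathbb E_\alpha[Y-2\varepsilon|Y|]\ge0.8(\Delta-1)-0.4\ge\Delta/8.\qquad∎$$

The function $\Delta$ need not be convex, so averaging the iterates requires an argument.

**Lemma B.4.** *Let $\alpha_1,\dots,\alpha_n\in B$ have average $\bar\alpha$, and suppose $\bar\Delta:=\frac1n\sum_i\Delta(\alpha_i)\le1$. Then $G(\bar\alpha)-G(b)\le28\bar\Delta Z_*$.*

*Proof.* The function $F=\log(Z/G(b))$ is convex, and $F\le\Delta\le F+\log2$. In particular $F(\bar\alpha)\le1$.

Put $n_i=\max(1,\Delta(\alpha_i))$ and $\alpha_i'=\bar\alpha+(\alpha_i-\bar\alpha)/n_i$. Then $\bar\alpha$ is the average of the $\alpha_i'$ with weights proportional to $n_i$.

If $\Delta(\alpha_i)\le1$, then $\alpha_i'=\alpha_i$ and $G(\alpha_i')/G(b)-1\le2\Delta(\alpha_i)$. Otherwise convexity gives $F(\alpha_i')\le2$, so $G(\alpha_i')/G(b)\le2e^2<15$. In both cases,
$$n_i\big(G(\alpha_i')/G(b)-1\big)\le14\Delta(\alpha_i).$$
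Convexity of $G$ and $\sum_in_i\ge n$ now give $G(\bar\alpha)/G(b)-1\le14\bar\Delta$. Finally, $G(b)\le2Z_*$. ∎

### B.2 The Belief Update

Each $\ell_t$ is convex, so each $\pi_t$ and its one-dimensional marginals are log-concave. We use the following tail bound (Lovász and Vempala, 2007, Lemma 5.17). If $W$ is log-concave with $\mathbb EW^2=s^2>0$, then
$$
\mathbb P(|W|\ge as)\le e^{1-a}\qquad\text{for all }a\ge0. \tag{7}
$$

**Lemma B.5.** *Let $W$ be centered and log-concave with standard deviation $s\le1$, and let $|w-1|\le\varepsilon$. Then $\mathbb E\,e^{-\eta(wW+\nu|W|)}\le1-\eta\nu s/40$.*

*Proof.* Assume $s>0$ and let $V=|W|/s$. Integrating (7) gives $\mathbb EV^3\le6e<17$ and $\mathbb E[V^2e^{V/2}]\le16e<44$. By Cauchy-Schwarz, $1=(\mathbb EV^2)^2\le\mathbb EV\,\mathbb EV^3$, so $\mathbb EV\ge1/17$.

Apply $e^z\le1+z+z^2e^{|z|}/2$ to $z=-\eta(wW+\nu|W|)$, for which $|z|\le2\eta sV\le V/2$. The expectation is at most $1-\eta\nu s/17+88\eta^2s^2$. The claim follows from $\eta=\nu/4000$. ∎

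*Proof of Proposition B.1.* We track the mass that the belief places near $b$. Let $B_0=b+\varphi(B-b)\subset B$, and define
$$\Psi_t=-\log\pi_t(B_0)\ge0,\qquad H=12c_0\eta\nu T.$$
Then $\Psi_1=d\log(1/\varphi)\le H/12$.

**One update.** For a sample $x$ at step $t$, put $u=g(x)/\sigma_t(x)$ and
$$
s=\|u\|_{C_t}=1-\frac f{\sigma_t(x)},\qquad y=(\alpha_t-b)^\top u,\qquad X=-w_{\alpha_t}(x)\,y+\nu|y|-\frac{\nu s}{40}.
$$
Let $\widehat s_t$ be the batch average of $s$, and let $\bar s_t$ be its expectation given the past. Write $X_{t,i}$ for the value of $X$ at the $i$th sample.

Convexity of the exponential and Lemma B.5 give $\mathbb E_{\pi_t}e^{-\eta\ell_t}\le1-\eta\nu\widehat s_t/40$. For $\beta\in B_0$ we have $|(\beta-b)^\top u|\le2\varphi R/f\le c_0\nu/2$, and hence $|\ell_t(\beta)-\ell_t(b)|\le c_0\nu$. It follows that
$$
\Psi_{t+1}-\Psi_t\le c_0\eta\nu+\frac\eta M\sum_{i=1}^MX_{t,i}. \tag{8}
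$$

**Drift.** Under the sampling law at step $t$, any function $\psi$ satisfies
$$\mathbb E[\psi/\sigma_t]=\mathbb E_{\alpha_t}[\psi]\big/\mathbb E_{\alpha_t}[\sigma_t]=(1-\bar s_t)\,\mathbb E_{\alpha_t}[\psi]/f.$$
Using $f=\delta/\nu$ and Lemma B.3, we obtain
$$
\mathbb E[X+\nu|y|]=-\frac{(1-\bar s_t)D(\alpha_t)}f-\frac{\nu\bar s_t}{40}\le\nu(8c_0-P_t), \tag{9}
$$
where
$$P_t=\frac{(1-\bar s_t)\Delta(\alpha_t)}{8\delta}+\frac{\bar s_t}{40}\ge0.$$

**Fluctuations.** Suppose $\Psi_t\le H$. Every $\beta\in B_0$ has $|(\beta-\alpha_t)^\top u|\ge|y|-1$. By (7), $e^{-H}\le\pi_t(B_0)\le e^{2-|y|}$. Thus $|y|\le2H$ for every possible sample, and
$$X^2\le8y^2+\nu^2\le16H|y|+\nu^2.$$
Let $\zeta=\nu/(16H)$. Then $|\zeta X|\le1$, so
$$e^{\zeta X}\le1+\zeta X+\zeta^2X^2\le1+\zeta(X+\nu|y|+c_0\nu).$$
With (9), this gives $\mathbb Ee^{\zeta X}\le e^{\zeta\nu(9c_0-P_t)}$. Consequently
$$
\exp\Big(\zeta\sum_{j\le t}\mathbf 1\{\Psi_j\le H\}\sum_{i=1}^M\big[X_{j,i}+\nu(P_j-9c_0)\big]\Big)
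$$
is a nonnegative supermartingale starting from $1$. By Ville's inequality, it stays below $2J/\gamma$ with probability at least $1-\gamma/(2J)$.

On this event, suppose $\Psi_1,\dots,\Psi_t\le H$. Summing (8) yields
$$
\Psi_{t+1}+\eta\nu\sum_{j\le t}P_j\le\Psi_1+10c_0\eta\nu t+\frac{\eta\log(2J/\gamma)}{M\zeta}\le\frac H{12}+\frac{10H}{12}+\frac H{250}\le H.
$$
By induction this holds for all $t\le T$. Since $\Psi_{T+1}\ge0$,
$$
\sum_{t\le T}P_t\le12c_0T. \tag{10}
$$

**The anchor.** By Hoeffding's inequality, $|\widehat s_t-\bar s_t|\le1/4$ for all $t\le T$ with probability at least $1-\gamma/(2J)$. Assume this event as well.

A discarded iterate has $\bar s_t\ge1/4$, so $P_t\ge1/160$. By (10), at most $1920c_0T\le T/2$ iterates are discarded. A kept iterate has $\bar s_t\le3/4$, so $\Delta(\alpha_t)\le32\delta P_t$. The average of $\Delta$ over the kept iterates is therefore at most $768c_0\delta\le\delta/28$. By Lemma B.4, the stage succeeds. ∎

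### B.3 From the Last Anchor to Calibration

*Proof of Theorem 2.2.* By Proposition B.1, all stages succeed with probability at least $1-\gamma$. Write $\alpha=\widehat\alpha$ and $\delta=\delta_J$. Success of the last stage and the triangle inequality for $\rho$ give
$$
Z(\alpha)\le Z(\beta)+\varepsilon\rho(\alpha,\beta)+\delta Z(\alpha)\qquad\text{for all }\beta\in B. \tag{11}
$$

Fix $\beta\in B$, and put $y=(\beta-\alpha)^\top g$ and $s=\sqrt\delta/R$. Then $|sy|\le2\sqrt\delta\le1$, so $|e^{sy}-1-sy|\le4\delta$. Apply (11) at $\alpha+s(\beta-\alpha)$ and divide by $Z(\alpha)$. This gives $0\le s\,\mathbb E_\alpha[y+\varepsilon|y|]+6\delta$, that is,
$$
\mathbb E_\alpha\big[(\beta-\alpha)^\top g+\varepsilon|(\beta-\alpha)^\top g|\big]\ge-6R\sqrt\delta\ge-\varepsilon. \tag{12}
$$

For any $q$ with $\mathbb E_qg=0$, the Gibbs variational inequality gives $\log Z(\alpha)\ge-D_{\rm KL}(q\|p_0)$. Hence $\log Z(\alpha)\ge-K^*$. Since $\alpha^\top g=\log(p_\alpha/p_0)+\log Z(\alpha)$ and $z\log z\ge-1/e$,
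$$
\mathbb E_\alpha(\alpha^\top g)_-\le K^*+1/e. \tag{13}
$$

For (a), take $\beta=Rv$ with $\|v\|=1$ in (12). Using (13),
$$
R\,\mathbb E_\alpha\big[v^\top g+\varepsilon|v^\top g|\big]\ge-\varepsilon-(1+\varepsilon)\,\mathbb E_\alpha(\alpha^\top g)_-\ge-2(K+1).
$$
Dividing by $R$ and using both $v$ and $-v$ proves (1).

For (b), take $\beta=0$. Then $(1-\varepsilon)\mathbb E_\alpha[\alpha^\top g]\le2\varepsilon\,\mathbb E_\alpha(\alpha^\top g)_-+\varepsilon$, so
$$
\mathbb E_\alpha[\alpha^\top g]\le3\varepsilon(K^*+1). \tag{14}
$$
The claim follows from $D_{\rm KL}(p_\alpha\|p_0)=\mathbb E_\alpha[\alpha^\top g]-\log Z(\alpha)$.

For (c), note that $\alpha^*$ minimizes $Z$, and let $Q=Z(\alpha)-Z(\alpha^*)$. Then
$$\mathbb E_0\big(\sqrt{m_\alpha}-\sqrt{m_{\alpha^*}}\big)^2=Z(\alpha)+Z(\alpha^*)-2Z\big(\tfrac{\alpha+\alpha^*}2\big)\le Q.$$
Cauchy-Schwarz gives $\rho(\alpha,\alpha^*)\le2\sqrt{QZ(\alpha)}$. Substituting in (11) yields $Q/Z(\alpha)\le4\varepsilon^2+2\delta\le5\varepsilon^2$. Finally,
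$$D_{\rm KL}(p_{\alpha^*}\|p_\alpha)=-\log\big(1-Q/Z(\alpha)\big)\le6\varepsilon^2.\qquad∎$$

*Proof of Proposition 2.1.* For (i), insert $\mathbb E_\alpha|S-c|\le\mathbb E_\alpha S+c\le2c+|\mathbb E_\alpha S-c|$ into (1).

For (ii), the set $\{\mathbb E_\alpha[wg]+z:|w-1|\le\varepsilon,\ \|z\|\le\xi\}$ is convex, and it is compact by weak-* compactness. Its support function is
$$v\mapsto\mathbb E_\alpha[v^\top g]+\varepsilon\,\mathbb E_\alpha|v^\top g|+\xi\|v\|.$$
This is nonnegative by (1), so the set contains $0$. The normalization of $wp_\alpha$ is a linear tilt of the normalization of $wp_0$. It therefore solves the maximum entropy problem for its own mean. ∎

**Remark (computation).** Exact moments of $\pi_t$ are unnecessary. Let $\bar\beta$ and $\Sigma$ be its true mean and covariance. It suffices to use $\alpha_t\in B$ and $C_t$ with
$$\|\alpha_t-\bar\beta\|_{\Sigma^{-1}}\le\nu/1000,\qquad0.9\,\Sigma\preceq C_t\preceq1.1\,\Sigma.$$
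The moments enter the proof only through Lemma B.5 and the bound $|y|\le2H$. With $s'=\|u\|_\Sigma\in[0.95s,1.06s]$, the estimate in that lemma becomes
$$e^{\eta\nu s'/500}\big(1-\eta\nu s'/17+88\eta^2s'^2\big)\le1-\eta\nu s/40.$$
The second bound becomes $|y|\le1.06(H+1)+2\le2H$.

The function $\log\pi_t$ is explicit up to a constant, concave, and $(2\eta T/f)$-Lipschitz on $B$. Log-concave sampling (Lovász and Vempala, 2006) therefore supplies such estimates, with high probability, in $\operatorname{poly}(d,1/\varepsilon,L,\Lambda)$ arithmetic operations.

## C Proofs of the Lower Bounds

Both proofs bound the information carried by one tilted sample, uniformly over the permitted rewards.

*Proof of Proposition 3.1.* On $\{1,\dots,d\}\times\{\pm1\}$, let $g(i,s)=se_i$. For $z\in\{\pm1\}^d$, take the base model $p_0^z(i,s)\propto e^{3\varepsilon z_is}$. The uniform distribution is calibrated, so $K^*\le\log\cosh(3\varepsilon)\le1$.

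Suppose $p_\alpha$ satisfies (1). Put $t_i=\alpha_i+3\varepsilon z_i$, and let $P_i\propto\cosh t_i$ be the probability of index $i$. Taking $v=e_i$ gives
$$|\tanh t_i|\le\varepsilon+\xi/P_i.$$
At an index maximizing $|t_i|$ we have $P_i\ge1/d$, so $\max_i\cosh t_i\le2$. Hence every $P_i\ge1/(2d)$, and so $|\tanh t_i|\le2\varepsilon$ and $|t_i|<3\varepsilon$. Thus $z=-\operatorname{sign}(\alpha)$.

Draw $z$ uniformly, and compare with an experiment in which the base model is uniform regardless of $z$. For any reward, the log-likelihood ratio of one sample has range at most $6\varepsilon$. By Hoeffding's lemma, its KL divergence is at most $(6\varepsilon)^2/8=4.5\varepsilon^2$.

The algorithm recovers $z$ with probability at least $2/3$ in the first experiment and at most $2^{-d}$ in the second. The chain rule and data processing give
$$4.5N\varepsilon^2\ge D_{\rm KL}\big(\mathrm{Ber}(2/3)\,\|\,\mathrm{Ber}(2^{-d})\big)\ge d/20.\qquad∎$$

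*Proof of Proposition 3.2.* Let $k=\log(2/\mu)$, $a=18\varepsilon$ and $h(x)=x$. For $z\in\{0,1\}$, give the points $0,\ 1/k,\ 1$ base weights proportional to
$$1,\qquad(1+za)\,k\mu/2,\qquad\mu/2.$$
The law $\mathrm{Ber}(\mu)$ is calibrated and shows that $K^*\le1$. The mean of $h$ under the linear tilt $\alpha$ is
$$
E_z(\alpha)=\frac\mu2\cdot\frac{(1+za)e^{\alpha/k}+e^\alpha}{1+(1+za)\frac{k\mu}2e^{\alpha/k}+\frac\mu2e^\alpha}.
$$

We first show that no $\alpha$ is correct for both models. The function $E_0$ is increasing, with $E_0(-1)<0.7\mu$ and $E_0(1)>1.5\mu$. A correct answer for $z=0$ therefore has $|\alpha|<1$. For such $\alpha$, changing $z$ to $1$ multiplies the numerator by at least $1+a/4$ and the denominator by at most $1+a/20$. Hence
$$E_1(\alpha)\ge(1+a/6)(1-\varepsilon)\mu>(1+\varepsilon)\mu.$$

Under $z=0$ and any $\alpha\in\mathbb R$, the middle point has probability at most
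$$
\frac{(k\mu/2)\,e^{\alpha/k}}{\max(1,\mu e^\alpha/2)}\le\frac{(k\mu/2)\,e^{\alpha/k}}{(\mu e^\alpha/2)^{1/k}}=\frac{ek\mu}2.
$$
The two sampling laws differ only by a factor $1+a$ in the weight of that point. The $\chi^2$ divergence of the law for $z=1$ from the law for $z=0$, and hence their KL divergence, is at most $a^2ek\mu/2$.

The two transcripts must have total variation distance at least $1/3$. Pinsker's inequality and the chain rule give $Na^2ek\mu/2\ge2/9$, which implies the bound. ∎

## D Analysis of Inexact Fine-tuning

In this section, we prove Theorem 4.1. We first analyze step 2 of Algorithm 2 with exact samples, then account for errors during training, and lastly treat the final model.

**Learning the bonus.** Condition on the success of every stage of Algorithm 1. Write $\alpha=\widehat\alpha$, and define the norm
$$\|v\|_\circ=\mathbb E_\alpha|v^\top g|+\xi\|v\|.$$

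Each update has $\|u\|_{A^{-1}}\ge1/2$, so it multiplies $\det A$ by at least $5/4$. Since $\|u\|\le1$, after $j$ updates we have $(5/4)^j\le(1+j/\xi^2)^d$. There are therefore at most $J'=O(d\log(2d/\xi))$ updates. Set
$$M'=\lceil\log_2(2(J'+1)/\gamma)\rceil,\qquad N'=M'(J'+1),\qquad\kappa=1+2dN'/\gamma.$$
Step 2 uses at most $N'=O(d\Lambda(L+\Lambda))$ samples.

Let $q\propto p_\alpha\sigma$. A round in which $q(\sigma\ge2)>1/2$ ends step 2 with probability at most $2^{-M'}$. So with probability at least $1-\gamma/2$, the final $q$ satisfies
$$
z:=\mathbb E_q[1/\sigma]\ge1/4. \tag{15}
$$

By Auerbach's lemma, there is a basis $v_1,\dots,v_d$ with $\|v_i\|_\circ=1$ in which every $v$ has coefficients of magnitude at most $\|v\|_\circ$. Thus $|v^\top u|\le\|v\|_\circ\sum_i|v_i^\top u|$. For each sample, the conditional expectation of $\sum_i|v_i^\top u|$ is $\sum_i\mathbb E_\alpha|v_i^\top g|/\mathbb E_\alpha\sigma\le d$. By Markov's inequality, with probability at least $1-\gamma/2$ the final matrix satisfies
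$$
\|v\|_A\le\xi\|v\|+\sum_{\text{updates}}|v^\top u|\le\kappa\|v\|_\circ\qquad\text{for all }v. \tag{16}
$$

**Errors during training.** For a small enough constant $c$, the hypothesis on $\iota$ implies
$$\iota\le\min\Big\{\frac{2\gamma^2}{N+N'},\ \frac{\varepsilon^2}{32\kappa^2}\Big\}.$$
By the chain rule and convexity, the law of all training samples has KL divergence at most $(N+N')\iota$ from its law under exact sampling. By Pinsker's inequality, their total variation distance is at most $\gamma$. Hence, with probability at least $1-3\gamma$, the conclusions of Theorem 2.2 and the bounds (13)–(16) all hold.

**The final model.** Pinsker's inequality and (15) give
$$\tau:=\mathrm{TV}(\widetilde q,q)\le\frac\varepsilon{8\kappa}\le\frac{\varepsilon z}{2\kappa}.$$
The acceptance rate is $\widetilde z=\mathbb E_{\widetilde q}[1/\sigma]\ge z-\tau\ge0.95z\ge1/5$.

For every $x$, (16) gives $|v^\top u(x)|\le\|v\|_A\le\kappa\|v\|_\circ$. Also $\mathbb E_q[\psi/\sigma]=z\,\mathbb E_\alpha[\psi]$ for any $\psi$. Therefore
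$$
\begin{aligned}
\big|\mathbb E_{\widetilde q}[v^\top u]-z\,\mathbb E_\alpha[v^\top g]\big|&\le\varepsilon z\|v\|_\circ,\\
\mathbb E_{\widetilde q}|v^\top u|&\ge z\,\mathbb E_\alpha|v^\top g|-\tfrac12\varepsilon z\|v\|_\circ.
\end{aligned} \tag{17}
$$
Combining (17) with (1) for $p_\alpha$ yields
$$
\big|\mathbb E_{\widetilde q}[v^\top u]\big|\le3\varepsilon\,\mathbb E_{\widetilde q}|v^\top u|+1.2\,z\xi\|v\|.
$$
Since $\widetilde p=\widetilde q/(\sigma\widetilde z)$, dividing by $\widetilde z$ shows that $\widetilde p$ is $(3\varepsilon,2\xi)$-calibrated.

It remains to bound the divergence from the base model. By (13), (14) and $\|\alpha\|\le R$, we have $\|\alpha\|_\circ\le5(K+1)$. Taking $v=\alpha$ in (17) and using (14) gives $\mathbb E_{\widetilde p}[\alpha^\top g]\le9\varepsilon(K+1)$.

The chain rule, applied to a draw together with its acceptance indicator, gives $\widetilde z\,D_{\rm KL}(\widetilde p\|p_\alpha)\le\iota$. Hence
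$$
\begin{aligned}
D_{\rm KL}(\widetilde p\|p_0)&=D_{\rm KL}(\widetilde p\|p_\alpha)+\mathbb E_{\widetilde p}[\alpha^\top g]-\log Z(\alpha)\\
&\le5\iota+9\varepsilon(K+1)+K^*\le K^*+10\varepsilon(K+1).\qquad∎
\end{aligned}
$$
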